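# Boosting Thresholded Ensembles with Many Ranks: Tight Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of boosting rounds in ordinal regression depends on the number of ranks $K$. We answer the question up to constant factors for the three algorithms of Lin and Li. The usual analysis gives all three the same bound, but their worst cases are different. On data with margin $\Delta$, reaching absolute training error $\epsilon$ takes $\Theta(\Delta^{-2}\ln(1+\epsilon^{-2}))$ rounds of ORBoost-All, $\Theta(\Delta^{-2}\ln(1+K^2\epsilon^{-4}))$ rounds of RankBoost-AE, and $\Theta(\Delta^{-2}\ln(K/\epsilon))$ rounds of ORBoost-LR. The first bound does not involve $K$, and no method of constructing thresholded ensembles can improve it. We also show that ORBoost-All fits quantized metric regression data at the rate $T^{-1/2}$, which least-squares boosting can fail to attain.

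## 1 Introduction

A thresholded ensemble predicts one of $K$ ranks by comparing a weighted sum of confidence functions with $K-1$ thresholds. Lin and Li [1] introduced the model along with three training algorithms. ORBoost-All penalizes the margins of an example to every threshold. ORBoost-LR penalizes only the margins to the two adjacent thresholds. RankBoost-AE runs RankBoost [2] on pairs of examples and fits thresholds afterwards.

Ranks often come from quantizing a real value, so $K$ can be large. The margin $\Delta$ is then small, because $K$ ranks must share a bounded range of potential values. The analysis of AdaBoost [3], which underlies the convergence remarks in [1], gives absolute error $\epsilon$ after $O(\Delta^{-2}\ln(K/\epsilon))$ rounds of any of the three algorithms. Since $\Delta\le 1/(K-1)$, it promises no substantial progress before about $K^2$ rounds. Does a finer rating scale really make boosting that much slower?

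Later studies of these losses concern consistency [4] and approximation error [5], rather than the number of rounds. General results on boosting do not settle the question either. Mukherjee et al. [6] proved that AdaBoost comes within $\eta$ of the loss of any ensemble of $\ell_1$-norm $B$ in $13B^6\eta^{-5}$ rounds. Their faster rate for AdaBoost, like those of Telgarsky [7], has data-dependent constants. Freund [8] determined the optimal size of a majority vote, which corresponds to $K=2$.

In this work, we determine the worst-case number of rounds jointly in $K$, $\Delta$ and $\epsilon$. As an illustration, let $\Delta$ be of order $1/K$, fix a small $\eta$, and ask for absolute error $\eta K$. For large $K$, ORBoost-All needs $\Theta(\eta^{-2})$ rounds, which is optimal. RankBoost-AE needs $\Theta(\eta^{-4})$ rounds, although it becomes optimal when the ranks are equally frequent. ORBoost-LR needs $\Theta(K^2\ln(1/\eta))$ rounds even then.

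Section 2 describes the algorithms and states the main theorem. Its upper bounds are proved in Sect. 3, and its lower bounds in Sect. 4. Section 5 treats quantized regression, and Sect. 6 concludes.

## 2 Thresholded Ensembles and Boosting Algorithms

Let $\mathcal S=\{(x_n,y_n)\}_{n=1}^N$ be a training set with ranks in $\{1,\dots,K\}$. Unless stated otherwise, $K\ge3$ and every rank occurs. We call $\mathcal S$ *balanced* if the ranks are equally frequent. The symbols $\mathcal E$ and $\Pr$ refer to independent uniform draws $(x,y)$ and $(x',y')$ from $\mathcal S$.

Let $\mathcal H$ be a set of confidence functions with values in $[-1,1]$, closed under negation. An ensemble $H=\sum_{t=1}^T\alpha_th_t$ of size $T$ and an ordered vector $\theta_1\le\dots\le\theta_{K-1}$ define a rule and its absolute error:
$$G(x)=1+\sum_{k=1}^{K-1}[\![H(x)>\theta_k]\!],\qquad E_A(G)=\mathcal E\,|G(x)-y|.$$
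The margin $\rho_k(x,y)$ is $H(x)-\theta_k$ if $y>k$, and $\theta_k-H(x)$ otherwise.

**Definition 1.** *The set $\mathcal S$ is $\Delta$-separable if some $F\in\operatorname{conv}(\mathcal H)$ and some ordered $\vartheta$ have margins $\rho^*_k(x_n,y_n)\ge\Delta$ for all $n$ and $k$.*

A normalized margin of $\Delta$ in the sense of [1] implies this condition. Consecutive entries of $\vartheta$ differ by at least $2\Delta$. Hence, with $d_k(y)=|2y-2k-1|$,
$$\rho_k^*(x,y)\ge\Delta\,d_k(y),\qquad F(x)-F(x')\ge2\Delta(y-y')\ \text{ for } y>y'. \tag{1}$$

### 2.1 Algorithms

The algorithms minimize the following losses:
$$\begin{aligned}
\text{ORBoost-All:}\quad&L=\mathcal E\sum_{k=1}^{K-1}e^{-\rho_k(x,y)},\\
\text{ORBoost-LR:}\quad&L=\mathcal E\big[e^{-\rho_{y-1}(x,y)}+e^{-\rho_y(x,y)}\big],\quad \rho_0=\rho_K=\infty,\\
\text{RankBoost-AE:}\quad&L=\mathcal E\,[\![y>y']\!]\,e^{-(H(x)-H(x'))/2}.
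\end{aligned}$$
The factor $1/2$ only rescales $H$. Each loss has the form $L(H,\theta)=\sum_i\pi_ie^{-\psi_i(H,\theta)}$, where $\pi_i>0$, $\psi_i$ is linear, and $|\psi_i(h,0)|\le1$ for $h\in\mathcal H$.

We start from $H_0=0$ and set $H_t=H_{t-1}+\alpha_th_t$. After round $t$, the thresholds are $\theta^{(t)}$, the rule is $G_t$, and the loss is $L_t$. We write $A_t=\alpha_1+\dots+\alpha_t$.

**Choosing $h_t$:** The weights in round $t$ are $w_i=\pi_ie^{-\psi_i(H_{t-1},\theta^{(t-1)})}/L_{t-1}$. The *edge* of a function $f$ is $r(f)=\sum_iw_i\psi_i(f,0)$. For a fixed $\kappa\in(0,1]$, the base learner returns $h_t$ with
$$r_t:=r(h_t)\ge\kappa\sup_{h\in\mathcal H}r(h).$$
The selection rule of ORBoost in [1] is the case $\kappa=1$.

**Computing $\alpha_t$:** Let $\mu_t=\sum_iw_i|\psi_i(h_t,0)|$. We allow any step with
$$\operatorname{artanh}r_t\le\alpha_t\le\min\big\{\operatorname{artanh}(r_t/\mu_t),\ \max\{1,\operatorname{artanh}r_t\}\big\}. \tag{2}$$
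The left end is the bound-minimizing step of RankBoost. The ORBoost step in [1] equals $\operatorname{artanh}(r_t/\mu_t)$. For binary classifiers, ORBoost has $\mu_t=1$, and (2) is exactly that step. For other confidence functions, (2) may clip it when it exceeds $1$.

If $r_t=0$, we take $\alpha_t=0$. The case $r_t=1$ requires that only two ranks occur and that $h_t$ separates them. We then stop with zero loss.

**Updating $\theta$:** For every $t\ge0$, ORBoost minimizes $L(H_t,\cdot)$ over ordered vectors. RankBoost-AE minimizes $E_A$ instead.

### 2.2 The Number of Rounds

The *round complexity* of an algorithm is the first $t$ with $E_A(G_t)\le\epsilon$, maximized over all $\Delta$-separable instances $(\mathcal S,\mathcal H)$ and all runs. We compare it with the worst-case size of the smallest thresholded ensemble with error at most $\epsilon$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $K\ge3$, $0<\Delta\le c/K$ and $0<\epsilon\le cK$, these quantities have the following orders. The hidden constants depend only on $\kappa$.*

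| | all training sets | balanced training sets |
|---|---|---|
| smallest ensemble | $\Delta^{-2}\ln(1+\epsilon^{-2})$ | $\Delta^{-2}\ln(1+\epsilon^{-2})$ |
| ORBoost-All | $\Delta^{-2}\ln(1+\epsilon^{-2})$ | $\Delta^{-2}\ln(1+\epsilon^{-2})$ |
| RankBoost-AE | $\Delta^{-2}\ln(1+K^2\epsilon^{-4})$ | $\Delta^{-2}\ln(1+\epsilon^{-2})$ |
| ORBoost-LR | $\Delta^{-2}\ln(K/\epsilon)$ | $\Delta^{-2}\ln(K/\epsilon)$ |

*The lower bounds hold with binary classifiers and $\kappa=1$, however the coefficients of the selected classifiers are chosen.*

Every entry is bounded below by a positive constant in this range, so rounding to an integer does not affect its order.

## 3 Upper Bounds

### 3.1 A Moving Reference Ensemble

We first show that the ordering constraint does not weaken the basic inequalities of boosting. Part (b) below adapts [6, Lemma 3].

**Lemma 1.** *In every round of each algorithm, for all $F\in\operatorname{conv}(\mathcal H)$, ordered $\vartheta$, and $B>0$:*

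- (a) $r_t/\kappa\ge\sum_iw_i\psi_i(F,\vartheta)$;
- (b) $(A_{t-1}+B)\,r_t/\kappa\ge\ln\big(L_{t-1}/L(BF,B\vartheta)\big)$;
- (c) $L_t^2\le(1-r_t^2)L_{t-1}^2$ *and* $L_{t-1}\ge(1+\alpha_tr_t/3)L_t$.

*Proof.* Write $\theta=\theta^{(t-1)}$. Ordered vectors form a convex cone, so $\vartheta$, $\theta$ and $-\theta$ are feasible directions at $\theta$. Optimality gives
$$\sum_iw_i\psi_i(0,\vartheta)\le0,\qquad\sum_iw_i\psi_i(0,\theta)=0.$$
For RankBoost, both sums vanish. Since $r(F)\le r_t/\kappa$, we obtain (a).

By Jensen's inequality and (a),
$$\ln\frac{L(BF,B\vartheta)}{L_{t-1}}=\ln\sum_iw_ie^{\psi_i(H_{t-1},\theta)-B\psi_i(F,\vartheta)}\ge r(H_{t-1})-\frac{Br_t}\kappa .$$
Closure under negation gives $r(H_{t-1})\ge-A_{t-1}r_t/\kappa$, which proves (b).

For (c), drop the index from $r_t,\mu_t,\alpha_t$, and assume $r>0$. Convexity gives $e^{-\alpha z}\le1+|z|(\cosh\alpha-1)-z\sinh\alpha$ for $|z|\le1$. Updating $\theta$ cannot increase the loss, and $\mu\le r/\tanh\alpha$ by (2). Thus
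$$L_t/L_{t-1}\le1+\mu(\cosh\alpha-1)-r\sinh\alpha\le1-r\tanh(\alpha/2).$$
The last expression decreases in $\alpha$, and equals $\sqrt{1-r^2}$ at $\alpha=\operatorname{artanh}r$. This proves the first claim. If $\alpha\le1$, the second follows from $\tanh(\alpha/2)\ge\alpha/3$. Otherwise (2) forces $\alpha=\operatorname{artanh}r$, and $L_{t-1}/L_t\ge\cosh\alpha\ge1+\alpha r/2$. □

Part (b) is useful only while $A_t$ is small. Mukherjee et al. [6, Lemmas 4 and 5] control the distance to a fixed reference ensemble by charging each step to the decrease of the loss. We use their charging idea, but let the reference grow in inverse proportion to the current loss. This keeps $A_tL_t$ bounded and avoids logarithmic factors. Throughout, $b=e^{4/\kappa}$.

**Lemma 2.** *Suppose that some $F\in\operatorname{conv}(\mathcal H)$ and ordered $\vartheta$ satisfy $L(BF,B\vartheta)\le M/B$ for all $0<B<B_0$, where $B_0\le\infty$. Then, for all $T\ge1$,*
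$$L_T\le bM\max\{T^{-1/2},\,1/B_0\}.$$

*Proof.* Assume $L_T>bM/B_0$, and let $u_t=M/L_t$. Then $bu_t<B_0$ for all $t\le T$. We prove by induction that $A_t\le3bu_t$, which is clear for $t=0$.

Apply Lemma 1(b) with $B=bu_{t-1}$. Its right side is at least $\ln b=4/\kappa$, and $A_{t-1}+B\le4bu_{t-1}$. Therefore
$$r_tu_{t-1}\ge1/b. \tag{3}$$
By Lemma 1(c), $u_t-u_{t-1}\ge\alpha_tr_tu_{t-1}/3\ge\alpha_t/(3b)$, which completes the induction.

Lemma 1(c) and (3) now give $u_t^2\ge(1+r_t^2)u_{t-1}^2\ge u_{t-1}^2+b^{-2}$. Hence $u_T\ge\sqrt T/b$. □

On a $\Delta$-separable set, Lemma 1(a) and (1) give $r_t\ge\kappa\Delta$. Thus, for every integer $s\ge1$,
$$L_{t+s}\le L_te^{-z/2},\qquad\text{where } z=\kappa^2\Delta^2s. \tag{4}$$
If Lemma 2 applies with $B_0=\infty$, we can use it for $s$ rounds and (4) for $s$ more. Since $ze^z\ge e^z-1$, we obtain
$$L_{2s}\le\frac{bM\Delta}{\sqrt{e^z-1}}. \tag{5}$$

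### 3.2 Ordinal Regression Boosting

**All margins:** An error of $j$ ranks makes at least $j$ margins nonpositive, so $E_A(G_t)\le L_t$. By (1),
$$L(BF,B\vartheta)\le2\sum_{j\ge1}e^{-B\Delta(2j-1)}=\frac1{\sinh(B\Delta)}\le\frac1{B\Delta}. \tag{6}$$
Thus (5) holds with $M=1/\Delta$, and $2\lceil(\kappa\Delta)^{-2}\ln(1+b^2/\epsilon^2)\rceil$ rounds suffice. This proves the upper bounds in the first two rows of Theorem 1.

**Left-right margins:** Every mistake makes an adjacent margin nonpositive, so $E_A(G_t)\le KL_t$. Since $L_0\le2$, the upper bound in the last row follows from (4).

### 3.3 RankBoost

We need to convert misordered pairs into absolute error. Part (a) of the next lemma is a square-root transfer of the kind known in bipartite ranking [9]. Part (b) is a variant, for tied ranks, of the Diaconis–Graham inequality [10]. Both are proved in Appendix A.

**Lemma 3.** *Given $H$, let $E^*$ be the least absolute error over all thresholds, and let $I=[\![y>y',\ H(x)\le H(x')]\!]$.*

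- (a) $\mathcal E[(y-y')I]\ge(E^*)^2/(4K)$.
- (b) *If $\mathcal S$ is balanced and $\iota=K\,\mathcal EI$, then $E^*\le2\iota+6\sqrt\iota$.*

**General sets:** Lemma 1(a), (1) and Lemma 3(a) give
$$r_{t+1}L_t\ge\kappa\Delta\,E_A(G_t)^2/(4K).$$
Suppose that $E_A(G_t)>\epsilon$ for all $s\le t<2s$. Sum $r_{t+1}^2L_t^2\le L_t^2-L_{t+1}^2$ over these $t$, and use (4) with $L_0\le1/2$. The result is
$$\frac{z\epsilon^4}{16K^2}<L_s^2\le\frac{e^{-z}}4 .$$
Hence $z<\ln(1+4K^2/\epsilon^4)$, which gives the claimed bound.

**Balanced sets:** Here $\Pr[y-y'=j]\le1/K$ for each $j$. By (1), the loss of $BF$ is at most $K^{-1}\sum_{j\ge1}e^{-B\Delta j}\le1/(KB\Delta)$. Thus (5) holds with $M=1/(K\Delta)$, and after $2s$ rounds
$$\iota\le KL_{2s}\le b/\sqrt{e^z-1}.$$
By Lemma 3(b), it is enough that $\iota\le\min\{\epsilon/4,\epsilon^2/144\}$. This holds for some $z=O(\ln(1+\epsilon^{-2}))$.

## 4 Lower Bounds

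We take $c$ small enough for the numerical conditions below. We may assume that $\Delta$ is rational, by increasing it by a factor of at most two.

### 4.1 Arbitrary Ensembles

As in the lower bound for majority votes [8], we use many noisy copies of the label. A *template* is a rational-valued map $g\colon\{1,\dots,K\}\to[-1,1]$. Given $y$, draw a vector uniformly from those in $\{-1,1\}^J$ whose coordinates average to $g(y)$. Here $J$ is chosen so that such vectors exist.

The $J$ coordinates are binary classifiers, which we call the *family* of $g$. Their average is exactly $g(y)$. Different families are drawn independently given $y$. The input $x$ lists all coordinates, and $\mathcal H$ consists of the coordinates and their negations. All probabilities will be rational, so a finite training set with repetitions realizes the distribution exactly.

**Lemma 4.** *Fix $T$ and $g$, and let $J$ be large enough. Let $p_k$ be the joint law of any $T$ members of the family, given rank $k$. If $|g(k)|,|g(l)|\le1/2$, then $\beta_{kl}=\sum_v\sqrt{p_k(v)p_l(v)}$ satisfies*
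$$\beta_{kl}^2\ge\tfrac12e^{-T(g(k)-g(l))^2/2}.$$

*Proof.* Let $\gamma=|g(k)-g(l)|\le1$. For a single coordinate, the sum equals
$$\cos\tfrac12\big(\arccos g(k)-\arccos g(l)\big)\ge1-\gamma^2/6\ge e^{-\gamma^2/4}.$$
As $J\to\infty$, the law of $T$ coordinates tends to the product law, for which the sum is multiplicative. □

In each application, we fix $J$ after the number of rounds to be excluded. The Cauchy–Schwarz inequality gives, for every function $f$ of the $T$ members,
$$\sum_v\min\{p_k(v),p_l(v)\}\ge\tfrac12\beta_{kl}^2,\qquad\mathcal E[e^{f}\mid y=k]\;\mathcal E[e^{-f}\mid y=l]\ge\beta_{kl}^2. \tag{7}$$

Now take balanced ranks and the single template $g(y)=\Delta(2y-K-1)$. The resulting set is $\Delta$-separable. Let $G$ be any rule that depends on at most $T$ classifiers, and let $1\le j\le K/2$. By (7), the conditional errors of $G$ at ranks $k$ and $k+j$ sum to at least $j\beta_{k,k+j}^2/2$. Summing over $k\le K-j$ counts each rank at most twice, so
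$$E_A(G)\ge\frac j{16}e^{-2T\Delta^2j^2}.$$
Choose $j=\lceil32\epsilon\rceil$. The error exceeds $\epsilon$ whenever
$$T<\frac{\ln(j/(16\epsilon))}{2\Delta^2j^2}.$$
The right side is $\Omega(\Delta^{-2}\ln(1/\epsilon))$ for $\epsilon\le1/32$, and $\Omega(\Delta^{-2}\epsilon^{-2})$ otherwise. Hence every entry of Theorem 1 is $\Omega(\Delta^{-2}\ln(1+\epsilon^{-2}))$.

For $\epsilon\le1/K$, all the expressions in the table have that order. We therefore assume $\epsilon>1/K$ in the next two subsections. In particular, $K>c^{-1/2}$ is large.

### 4.2 Decoys for RankBoost

The remaining bounds use classifiers that keep the largest edge for a long time, while carrying no information about the order of the upper ranks.

Divide the ranks into a lower block $1,\dots,m$ and an upper block of $n=K-m\ge2$ ranks. Give the upper block probability $p\le1/2$, and make the ranks within each block equally frequent. For a rational $\delta$ with $2\Delta\le\delta\le1/(2m)$, use the families of two templates:
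$$a(y)=\begin{cases}\delta(2y-m-1),&y\le m;\\1,&y>m,\end{cases}\qquad g(y)=4\Delta\max\{0,\,y-m-1\}.$$
We have $8\Delta K\le1$ by the choice of $c$. The function $(a+g)/2\in\operatorname{conv}(\mathcal H)$ rises by at least $2\Delta$ from each rank to the next. The set is therefore $\Delta$-separable.

Call the members of the family of $a$, and their negations, *decoys*. An ensemble of decoys is constant on the upper block. A constant prediction on $n$ equally frequent consecutive ranks has mean error at least $\lfloor n^2/4\rfloor/n\ge n/5$. Thus such an ensemble has
$$E_A\ge pn/5. \tag{8}$$

Suppose that the current ensemble $H$ consists of at most $T$ decoys, and let $L$ be its loss. The weights depend only on ranks and decoys. By conditional independence, every member of the family of $g$ has edge $r(g)$. Some decoy has edge at least the family average $r(a)$. So *the exact base learner selects another decoy whenever $r(a)>|r(g)|$.* It remains to verify this inequality.

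For RankBoost, let $m=2$. Split $L=L_{\rm low}+L_{\rm mix}+L_{\rm up}$ according to whether a pair lies in the lower block, meets both blocks, or lies in the upper block. Then
$$L\,r(a)\ge\delta L_{\rm low}+\tfrac14L_{\rm mix},\qquad 0\le L\,r(g)\le2\Delta K(L_{\rm mix}+L_{\rm up}).$$
We have $2\Delta K\le1/4$ and $L_{\rm up}\le p^2/2$. Lemma 4 and (7) give $L_{\rm low}\ge\frac1{32}e^{-2T\delta^2}$. With $\zeta=32Kp^2$, a decoy is therefore selected whenever $\delta e^{-2T\delta^2}>\Delta\zeta$.

Choose a rational $p\in(10\epsilon/K,\,11\epsilon/K]$, so that the right side of (8) exceeds $\epsilon$. Let $\delta=2\Delta(1+\zeta)$, which is at most $1/4$. By induction, the error stays above $\epsilon$ for all
$$T<\frac{\ln(2+2/\zeta)}{8\Delta^2(1+\zeta)^2}.$$
Considering $\zeta\ge1$ and $\zeta<1$ separately shows that this is $\Omega(\Delta^{-2}\ln(1+\zeta^{-2}))$. Since $\zeta=\Theta(\epsilon^2/K)$, the lower bound for RankBoost-AE follows.

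### 4.3 Decoys for Left-Right Margins

Use the same construction with $n=\lceil3\sqrt{\epsilon K}\rceil$, $p=n/K$ and $\delta=2\Delta$. The set is balanced, $n\le4\sqrt{\epsilon K}\le K/2$, and the right side of (8) exceeds $\epsilon$.

The edges now depend on the thresholds. Write the two parts of the loss at rank $k$ as
$$P_k=\tfrac1K\mathcal E[e^{\theta_{k-1}-H}\mid y=k],\qquad Q_k=\tfrac1K\mathcal E[e^{H-\theta_k}\mid y=k],$$
with $P_1=Q_K=0$. Let $\nu_k=\sum_{j=k}^{K-1}(P_{j+1}-Q_j)$, with $\nu_K=0$. This is the derivative of the loss when $\theta_k,\dots,\theta_{K-1}$ are raised together. Optimality gives $\nu_k\ge0$. It also gives $\nu_1=0$, because all thresholds can be lowered together.

Define $U_k=\sum_{j>k}(P_j-Q_j)$. Then $U_0=0$, and for $1\le k<K$,
$$U_k=P_{k+1}+\nu_{k+1}=Q_k+\nu_k\ge\sqrt{P_{k+1}Q_k}. \tag{9}$$
For any function $f$ of the rank, summation by parts gives
$$L\,r(f)=\sum_{k=1}^Kf(k)(P_k-Q_k)=\sum_{k=1}^{K-1}\big(f(k+1)-f(k)\big)U_k. \tag{10}$$

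**Lower block:** For $k<m$, combining (7), (9) and Lemma 4 gives $U_k\ge e^{-4T\Delta^2}/(2K)$. Since $m-1\ge K/4$, (10) yields
$$L\,r(a)\ge\tfrac12\Delta e^{-4T\Delta^2}+\tfrac12U_m .$$

**Upper block:** Let $H^\circ$ be the constant value of $H$ there. For $k>m$, the terms containing $\theta_k$ sum to $\frac2K\cosh(\theta_k-H^\circ)$. Replacing all these $\theta_k$ by $\max\{\theta_k,H^\circ\}$ preserves the order, so optimality forces $\theta_k\ge H^\circ$.

Consequently, $Q_k\le1/K$ for $k>m$, and $P_k\ge1/K$ for $k>m+1$. From $U_k=U_{k-1}-P_k+Q_k$, we get $U_k\le U_m+1/K$ for all $k>m$. By (10),
$$0\le L\,r(g)\le4\Delta n\,(U_m+1/K)\le\tfrac12U_m+4\Delta n/K .$$

Comparing the two bounds, a decoy is selected as long as $e^{4T\Delta^2}<K/(8n)$. For $c\le2^{-20}$, we have $K/(8n)\ge\frac1{32}\sqrt{K/\epsilon}\ge(K/\epsilon)^{1/4}$. Hence the error exceeds $\epsilon$ for all $T<\ln(K/\epsilon)/(16\Delta^2)$. This completes the proof of Theorem 1. □

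Lin and Li saw ORBoost-LR converge more slowly than ORBoost-All in one experiment, and attributed this to the ordering constraint. The proof above remains valid when that constraint is removed. The worst-case slowdown thus comes from the left-right loss itself.

### 4.4 A Limit for Every Base Learner

It is remarked in [1] that ORBoost-All converges exponentially fast when the functions $h_t$ are strong enough. With many ranks, no base learner can keep the edges large during the early rounds.

**Theorem 2.** *Run ORBoost-All on any balanced set, with any functions $h_t$ of nonnegative edge and with $\alpha_t=\operatorname{artanh}r_t$. If $T\ge8$ and $4T\ln T\le K^2$, then*
$$L_T=\Omega\big(K/\sqrt{T\ln T}\big),\qquad\sum_{t\le T}r_t^2\le\ln T+\ln\ln T+O(1).$$

*Proof.* A small loss requires a large $A_T$, while a large $A_T$ cannot be accumulated quickly without lowering the loss too far. Appendix B combines the two constraints. □

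Thus, on *every* balanced set with binary classifiers and margin of order $1/K$, the bound $L_T=O(K/\sqrt T)$ from Sect. 3 is tight within a factor $O(\sqrt{\ln T})$ in this range.

## 5 Quantized Metric Regression

Quantized data usually have no margin, because targets can lie arbitrarily close to the edge of a bin. Lemma 2 does not need one.

**Theorem 3.** *Let $K\ge2$, and assume only that ranks $1$ and $K$ occur. Suppose that some $F\in\operatorname{conv}(\mathcal H)$ and ordered $\vartheta$ have margins $\rho_k^*(x,y)\ge\Delta(d_k(y)-\tau)$ on $\mathcal S$, where $\Delta>0$ and $\tau\ge0$. Let $\omega_T=\tau+1/(\Delta\sqrt T)$. Then ORBoost-All satisfies*
$$E_A(G_T)\le eb\,\omega_T,\qquad\min_{T\le t<2T}\mathcal E\,(G_t(x)-y)^2\le\frac{eb}\kappa\,\omega_T^2 .$$

*Proof.* The bound (6) acquires a factor $e^{B\Delta\tau}$. Lemma 2 with $M=e/\Delta$ and $B_0=1/(\Delta\tau)$ gives $E_A(G_T)\le L_T\le eb\,\omega_T$.

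By Lemma 1(c), $\sum_{t=T}^{2T-1}r_{t+1}^2L_t^2\le L_T^2$. Choose $t$ in this range with $r_{t+1}L_t\le L_T/\sqrt T$. An error of $j$ ranks produces nonpositive margins at thresholds with $d_k(y)=1,3,\dots,2j-1$, and these numbers sum to $j^2$. Hence Lemma 1(a) gives
$$r_{t+1}L_t/\kappa\ge\Delta\big(\mathcal E\,(G_t(x)-y)^2-\tau L_t\big).$$
The squared error is therefore at most $L_T\omega_T/\kappa$. □

**Corollary 1.** *Let the real targets be $\tilde y_n=\phi(F(x_n)+\xi_n)$, where $F\in\operatorname{conv}(\mathcal H)$, $|\xi_n|\le\sigma$, and $\phi$ is an unknown nondecreasing $1$-Lipschitz function. Run ORBoost-All on the ranks $y_n=1+\lfloor(\tilde y_n-\tilde y_{\min})/\eta\rfloor$, and predict bin midpoints. In some round before $2T$, the root-mean-square training error is $O(T^{-1/2}+\eta+\sigma)$.*

*Proof.* The case of one bin is trivial. Otherwise, let $\vartheta_k$ be the least $s$ with $\phi(s)\ge\tilde y_{\min}+k\eta$. Then $y_n>k$ exactly when $F(x_n)+\xi_n\ge\vartheta_k$. The Lipschitz condition gives $\rho_k^*\ge\eta(d_k(y)-1)/2-\sigma$. Apply Theorem 3 with $\Delta=\eta/2$ and $\tau=1+2\sigma/\eta$, noting that the real error is at most $\eta|G_t(x)-y|+\eta/2$. □

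Reducing regression to threshold questions goes back to AdaBoost.R [3], and refitting a monotone link between gradient steps is the idea of the Isotron [11]. For the identity link, the rate $T^{-1/2}$ is attained by greedy methods that revise their earlier coefficients [12]. ORBoost-All attains it while revising only the thresholds.

Least-squares boosting, or matching pursuit, adds in each round the term $\alpha h$ that most reduces the squared error. It can be polynomially slower on the same data.

**Corollary 2.** *For every $T\ge2$, there are a finite set $\mathcal H$ of confidence functions and a training set with targets $F(x_n)$, $F\in\operatorname{conv}(\mathcal H)$, with the following property. Some run of least-squares boosting has root-mean-square error $\Omega(T^{-1/5})$ throughout its first $T$ rounds. On the quantized targets, ORBoost-All reaches $O(T^{-1/2})$ within $T$ rounds.*

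*Proof.* The second claim is Corollary 1 with $\eta=T^{-1/2}$. For the first, Appendix C transfers the Hilbert-space examples of [13, 14] to bounded functions. □

## 6 Conclusion

We determined the round complexity of the three boosting algorithms for thresholded ensembles. ORBoost-All builds ensembles of worst-case optimal size at every accuracy in the range of Theorem 1. RankBoost-AE does so on balanced data, but can need quadratically many rounds in comparison otherwise. ORBoost-LR can need on the order of $K^2$ rounds for an accuracy that the other two reach in a constant number.

The results concern training error in the worst case. The constants are large, as are the hard training sets, so the bounds do not by themselves explain experiments with ten ranks. Our bounds for ORBoost-All also use a base learner that approximates the best edge. It remains open whether the optimal rate holds when the base learner only matches the edge of the separating ensemble $F$.

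## A Proof of Lemma 3

**(a)** For each $k$, define
$$e_k=\min_s\big(\Pr[y>k,\ H(x)\le s]+\Pr[y\le k,\ H(x)>s]\big).$$
Take the minimizers as thresholds. Sorting them does not change $G$, and so the triangle inequality gives $E^*\le\sum_ke_k$.

If $e_k>0$, let $s_k$ be the least $s$ with $\Pr[y>k,\ H(x)\le s]\ge e_k/2$. Applying the definition of $e_k$ just below $s_k$ gives $\Pr[y\le k,\ H(x)\ge s_k]\ge e_k/2$. By independence,
$$\Pr[y>k\ge y',\ H(x)\le H(x')]\ge e_k^2/4.$$
The left sides sum over $k$ to $\mathcal E[(y-y')I]$. By the Cauchy–Schwarz inequality, the right sides sum to at least $(E^*)^2/(4K)$.

**(b)** Let $\Phi_k(s)=\Pr[H(x')<s\mid y'=k]+\frac12\Pr[H(x')=s\mid y'=k]$, and set
$$G(x)=\Big\lceil\sum_{k=1}^K\Phi_k(H(x))\Big\rceil .$$
On $\mathcal S$, this is a nondecreasing function of $H(x)$ with values in $\{1,\dots,K\}$. It is therefore realized by thresholds.

For a fixed example $(x,y)$, let $v=\Phi_y(H(x))$, and let
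$$\xi_+=K\Pr[y'>y,\ H(x')\le H(x)],\qquad\xi_-=K\Pr[y'<y,\ H(x')\ge H(x)],$$
where the probabilities are over $(x',y')$. Then $\mathcal E\xi_\pm=\iota$, and
$$y-1+v-\xi_-\le\sum_k\Phi_k(H(x))\le y-1+v+\xi_+ .$$
It follows that $|G(x)-y|\le\xi_++\xi_-+[\![G(x)\ne y]\!]$. Moreover, a mistake requires $\xi_+>1-v$ or $\xi_-\ge v$.

Within rank $y$, the fraction of potentials at most $H(x)$ is at most $2v$. Hence $\Pr[v\le s]\le2s$ for $s>0$, and symmetrically $\Pr[1-v\le s]\le2s$. Markov's inequality gives $\Pr[G(x)\ne y]\le4s+2\iota/s$. The infimum over $s>0$ is at most $6\sqrt\iota$. □

## B Proof of Theorem 2

As in [6, Sect. 3.3], we argue through the norm needed for a small loss. Write $A=A_T$ and $\bar H_k=\mathcal E[H_T\mid y=k]\in[-A,A]$, and fix an integer $1\le j\le K/2$.

Keep only the $j$ thresholds between ranks $k$ and $k+j$. By Jensen's inequality and the AM–GM inequality, the conditional losses at these two ranks sum to at least $2je^{-(\bar H_{k+j}-\bar H_k)/2}$. Also, $\sum_{k\le K-j}(\bar H_{k+j}-\bar H_k)\le2Aj$ by telescoping. Summing over $k$ and applying Jensen's inequality again gives
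$$2KL_T\ge2j(K-j)e^{-Aj/(K-j)}.$$
Thus $\ell=\ln(K/L_T)$ satisfies
$$\ell\le\ln(2K/j)+2Aj/K. \tag{11}$$

On the other hand, $L_0\le K$ and Lemma 1(c) give $\ell\ge\sum_t\ln\cosh\alpha_t$. That part of the lemma does not use the selection rule. For $0<\lambda<1$, Jensen's inequality with weights $(1\pm\lambda)/2$ gives
$$\ln\cosh\alpha\ge\lambda\alpha-\sum_\pm\tfrac{1\pm\lambda}2\ln(1\pm\lambda)\ge\lambda\alpha-\lambda^2 .$$
Take $D=\ln T\ge2$ and $\lambda=\sqrt{D/T}$. Summing over $t$ yields $A\le(\ell+D)\sqrt{T/D}$.

Now use $j=\lfloor K/(2\sqrt{TD})\rfloor\ge1$ in (11). We obtain
$$(1-1/D)\,\ell\le\ln\big(8\sqrt{TD}\big)+1 .$$
The right side is $O(D)$, so $\ell\le\ln\sqrt{TD}+O(1)$. This is the first claim. The second follows from $\sum_tr_t^2\le2\ell$, again by Lemma 1(c). □

## C Proof of Corollary 2

We use [14, Theorem 1] with exponent $0.19$, a case first obtained in [13]. It provides a symmetric set $\mathcal D$ of unit vectors in a Hilbert space, a vector $f$ in its closed convex hull, and a constant $C>0$. The residual of matching pursuit for $f$ has norm at least $CT^{-0.19}$ after $T$ steps, for every $T\ge1$.

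Fix $T$, and let $g_1,\dots,g_T$ be the selected vectors. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(f,g_1,\dots,g_T)$. The closure of $\Pi\mathcal D$ is compact. By Carathéodory's theorem, $f$ is a convex combination of at most $T+2$ of its elements $v_j$.

Take a unit vector $u\perp V$. Let $\mathcal D'$ consist of the $g_t$, the unit vectors $v_j\pm\sqrt{1-\|v_j\|^2}\,u$, and their negations. Then $f\in\operatorname{conv}(\mathcal D')$. The residuals lie in $V$, so no new vector has a larger inner product with a residual than the selected one. The same $T$ steps therefore form a run of matching pursuit over $\mathcal D'$.

Let $N=\dim V+1\le T+2$, and equip $\mathbb R^N$ with the root-mean-square norm. Map $V\oplus\mathbb Ru$ onto $\mathbb R^N$ by a uniformly random isometry. A fixed coordinate of the image of a unit vector exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. By a union bound, some isometry maps all of $\mathcal D'$ into $[-s,s]^N$ with $s=O(\sqrt{\ln T})$.

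Regard the coordinates as training examples. Divide the images of $\mathcal D'$ and $f$ by $s$ to obtain $\mathcal H$ and $F$. All members of $\mathcal H$ have the same norm, so the run above is a run of least-squares boosting. Its error is nonincreasing, and after $T$ rounds it is at least $CT^{-0.19}/s=\Omega(T^{-1/5})$. □
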